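# Simultaneous Absolute Minima of Polynomials on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li and Slote showed that one coefficient of a local Hamiltonian can be hidden behind a low-degree polynomial that has bounded coefficients and stays far from zero on the hypercube. We ask what happens when there are several polynomials. Given $r\le n$ polynomials of degree $d$ with coefficients in $[-1,1]$, how small can they be made at a common point of $\{\pm1\}^n$? For $d=1$ the answer is Spencer's $\Theta(\sqrt r)$.

We find the answer for every fixed $d$, up to logarithmic factors. It depends on the parity of $d$. For odd $d$ it is $\min\{r^{(d+1)/4},\sqrt n\}\cdot n^{(d-1)/2}$. For even $d$ it is $n^{(d-1)/2}$ for one or two polynomials, and $n^{d/2}$ for three or more. At $r=1$ and $r=n$ we obtain the answer up to constants. The first case settles a question of Chen, Li and Slote. The second shows that in every degree $d\ge2$, unlike in degree one, a random point is optimal. We also give a learning algorithm that matches their lower bound, up to logarithmic factors, on a class of Hamiltonians containing their hard instances.

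The main tool is a form of the Borsuk–Ulam theorem that finds a zero of an odd map at which many prescribed polynomials, including even ones, are small.

## 1 Introduction

This paper studies how far a system of low-degree polynomials can stay from zero on the hypercube. The question comes from Hamiltonian learning. In *last parameter recovery*, introduced by Chen, Li and Slote [CLS25], a learner knows a $k$-local Hamiltonian $M$ and a Pauli matrix $P$, and must estimate $\beta$ from the time evolution of $M+\beta P$. They prove a lower bound by coupling one qubit to all the others through a polynomial $f$ of degree $k-1$. If $|f(x)|$ is large for every configuration $x$ of the other qubits, the qubit always precesses quickly, and this masks $\beta$.

A general coupling involves several polynomials, one for each Pauli matrix that anticommutes with $P$ on its support. To switch the coupling off, the learner needs a configuration at which all of them are small. This suggests the following extension of the Fourier-normalized absolute minimum of [CLS25].

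**Definition 1.1.** For a nonzero $f=(f_1,\dots,f_r):\{\pm1\}^n\to\mathbb R^r$, let
$$\gamma(f)=\frac{\min_{x}\max_{j}|f_j(x)|}{\max_{j,S}|\widehat{f_j}(S)|}.$$
Let $\Gamma_r(n,d)$ be the supremum of $\gamma(f)$ over all $f$ of degree at most $d$.

Two cases have been studied. For $r=1$, [CLS25] shows that $\Gamma_1(n,d)=\Omega(n^{(d-1)/2})$ for fixed $d$, and asks whether this is tight. For $d=1$ the quantity is combinatorial discrepancy, which has order $\sqrt r$ for $r\le n$ by Spencer's theorem [Spe85]. To our knowledge, the general problem has not been considered.

### 1.1 Our Results

**The order of $\Gamma_r(n,d)$.** The two known cases suggest the answer $\sqrt r\,n^{(d-1)/2}$. This guess is wrong in every degree above one. Below, $\widetilde\Theta$ and $\widetilde O$ hide factors $(\log n)^{O(d)}$.

**Theorem 1.2.** *Fix $d\ge1$. For all large $n$ and all $1\le r\le n$,*
$$\Gamma_r(n,d)=\begin{cases}\widetilde\Theta\big(\min\{r^{(d+1)/4},\sqrt n\}\cdot n^{(d-1)/2}\big)& d\text{ odd},\\[3pt] \widetilde\Theta\big(n^{(d-1)/2}\big)& d\text{ even},\ r\le2,\\[3pt] \widetilde\Theta\big(n^{d/2}\big)& d\text{ even},\ r\ge3.\end{cases}$$

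For example, any $r$ cubics can be brought down to $\widetilde O(rn)$ simultaneously, and the linear dependence on $r$ is necessary until $r\approx\sqrt n$. Any two quadratics can be brought down to $\widetilde O(\sqrt n)$. Three quadratics can force their maximum to be $\Omega(n)$ everywhere.

**Bounds without logarithmic loss.** At both ends of the range of $r$ we determine the order exactly.

**Theorem 1.3.** *Fix $d\geq1$ and $\delta>0$, and let $n$ be large.*

1. $\Gamma_1(n,d)=\Theta(n^{(d-1)/2})$.
2. *Let $d\ge2$ and $r\le n$. Suppose that $r\ge n^{\delta}$ if $d$ is even, and that $r\ge n^{2/(d+1)+\delta}$ if $d$ is odd. Then $\Gamma_r(n,d)=\Theta\big((n\log n)^{d/2}\big)$.*

The first part answers the question of [CLS25] for every fixed degree. In the second part, $(n\log n)^{d/2}$ is what a random point and a union bound give. Spencer's theorem removes this logarithm for $n$ linear forms. For $n$ polynomials of any higher degree, none of it can be removed.

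**An algorithm for last parameter recovery.** Say that $M$ has a *classical environment* if each of its terms acts as $I$ or $Z$ on every qubit outside the support of $P$. The hard instances of [CLS25] are of this kind, with $P$ acting on one qubit.

**Theorem 1.4 (see Theorem 3.1).** *Fix $k\ge2$. Let $M$ be $k$-local, with coefficients in $[-1,1]$ and a classical environment. If $P$ is $1$-local or $k$ is even, then $\beta\in[-1,1]$ can be learned to error $\epsilon$ with $\widetilde O(n^{(k-2)/2}/\epsilon)$ rounds of interaction and total evolution time $O(1/\epsilon)$.*

By [CLS25, Theorems 3.1 and 4.3], every algorithm with this evolution time needs $\Omega(n^{(k-2)/2}/\epsilon)$ rounds on their instances. So their exponent is exact for this class.

### 1.2 Our Techniques

**Lower bounds.** If $D$ linear forms are all small, then the sum of their squares lies about $\sqrt D$ standard deviations below its mean. We use a code to choose the forms so that this centered sum, suitably scaled, also has bounded coefficients. We call the result a *trap*: making the linear forms small makes a quadratic $\sqrt D$ times larger than usual. For odd $d$, we multiply $(d-1)/2$ such quadratics by a Hadamard system of discrepancy $\sqrt D$. This gives the factor $D^{(d+1)/4}$.

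**Upper bound in odd degree.** The Borsuk–Ulam theorem gives a point of $[-1,1]^n$, with $O(r)$ fractional coordinates, where all the top-degree parts vanish. The cost of rounding depends on the derivatives at this point. The first derivatives have even degree, so they cannot be added to the list of odd constraints. A union bound over the $n^{O(r)}$ possible locations of the point loses $r^{\ell/2}$ for a derivative of degree $\ell$.

We reduce the loss to $r^{\ell/4}$, which is what the traps force. To do so, we show that the zero set of the odd map carries a probability measure whose moment tensors are as small as those of an $r$-dimensional sphere. Even polynomials are then small on average under this measure.

**Upper bounds for one or two polynomials.** For one polynomial, we compare two moments of its derivatives on the edges where it changes sign. For two, we regard the top-degree part of $f_1+if_2$ as a complex eigenfunction of the hypercube. If it avoids a large disc, its argument has an almost consistent real-valued lift. The eigenvalue equation forces the lift to be nearly constant, which is impossible for a function of mean zero.

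### 1.3 Related Work

The closest work in discrepancy theory is by Hollender, Manurangsi, Meka and Suksompong [HMMS25] and by Dupré la Tour and Fujii [DF25]. They prove that any $r$ functions that change by at most $1$ along each edge of the cube admit a point with $|f_j(x)-f_j(-x)|=O(\sqrt{r\log r})$ for all $j$. We use their scheme of necklace splitting followed by independent rounding.

Our polynomials can change by order $n^{d-1}$ along an edge, so for $d\ge3$ their bound is weaker than the one from a random point. Our upper bounds need only $L^2$ control of the derivatives. Our lower bound shows that under this weaker hypothesis the exponent $1/2$ must grow to $(d+1)/4$.

The case $r=2$ is a quantitative discrete version of a theorem of Gichev [Gic04]. It says that on a compact connected manifold with trivial first cohomology, two Laplace eigenfunctions with the same nonzero eigenvalue have a common zero. We construct the lift by the random cone argument used for coboundary expansion [Gro10].

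Several other ingredients are classical. The necklace sphere goes back to Hobby and Rice [HR65], and its dyadic expansion is the Rademacher–Menshov device. The codes in Section 4 are dual BCH codes, and we use the standard embedding of $\ell_2$ into $\ell_1$ by four-wise independent signs.

### 1.4 Outlook

Theorem 1.2 leaves polylogarithmic gaps outside the cases of Theorem 1.3. In particular, we do not know whether $\Gamma_r(n,d)=O(r^{(d+1)/4}n^{(d-1)/2})$ for odd $d\ge3$. Our upper bounds are existence proofs, so Theorem 1.4 bounds interactions and evolution time but not classical computation. We also do not know whether the assumption of a classical environment can be dropped from that theorem.

## 2 Preliminaries

**Notation.** The degree $d$ is fixed and $n$ is sufficiently large. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d$, and on $k$ or $\delta$ where these appear. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $x\odot y$ for the coordinatewise product.

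### 2.1 Fourier analysis

We identify a function on $\{\pm1\}^n$ with its multilinear extension. We write $\partial_S f$ for the derivative in the variables of $S$, and $f^{=d}$ and $f^{<d}$ for the parts of degree $d$ and below $d$. Norms $\|f\|_q$ refer to the uniform measure.

**Definition 2.1.** A real polynomial $f$ of degree at most $d$ is *$\Lambda$-regular* if $\|f^{<d}\|_2\le\Lambda$ and $\|\partial_if\|_2\le\Lambda$ for all $i$.

By Parseval's identity, a polynomial with coefficients in $[-1,1]$ is $\Lambda$-regular for $\Lambda=\sqrt d\,n^{(d-1)/2}$.

**Fact 2.2 (hypercontractivity, [O'D14, Chapter 9]).** *If $g$ has degree at most $\ell$ and $q\ge2$, then $\|g\|_q\le(q-1)^{\ell/2}\|g\|_2$. Consequently $\|g\|_2\le3^\ell\|g\|_1$ and $\Pr[|g|>e\,q^{\ell/2}\|g\|_2]\le e^{-q}$.*

By a union bound, any $N$ such polynomials have a common point at which each satisfies $|g(x)|\lesssim(\log 2N)^{\ell/2}\|g\|_2$. In particular,
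$$\Gamma_r(n,d)\lesssim(n\log 2r)^{d/2}.\tag{1}$$

We also use the known lower bound for one polynomial.

**Fact 2.3 ([CLS25, Theorem 4.3]).** *For fixed $d\geq 1$, $\Gamma_1(n,d)\gtrsim n^{(d-1)/2}$.*

### 2.2 Geometric and algebraic tools

The Borsuk–Ulam theorem states that every continuous odd map $S^N\to\mathbb R^N$ has a zero. We need two further results.

**Fact 2.4 (low $M^*$ estimate, [PT86]; see [Ver18, Theorem 9.4.2]).** *There is an absolute constant $C$ such that the following holds. For every bounded symmetric convex set $K\subset\mathbb R^D$ and every $r\ge1$, there is a linear map $A:\mathbb R^D\to\mathbb R^r$ with*
$$\sup_{z\in K\cap\ker A}|z|\le\frac{C}{\sqrt r}\,\mathbb E\sup_{z\in K}\langle z,G\rangle,$$
*where $G$ is a standard Gaussian vector.*

**Fact 2.5 (Weil bound, [LN97, Theorem 5.38]).** *If $D$ is a power of two and $\pi\in\mathbb F_D[X]$ has odd degree $j$, then $\big|\sum_{a\in\mathbb F_D}(-1)^{\operatorname{Tr}\pi(a)}\big|\le(j-1)\sqrt D$.*

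### 2.3 Last parameter recovery

The learner is given a $k$-local Pauli matrix $P\neq I$ and a $k$-local $n$-qubit Hamiltonian $M$ with Pauli coefficients in $[-1,1]$. In each round it applies $e^{-it(M+\beta P)}$ for a time $t\ge0$ of its choice, with arbitrary known operations between rounds. It must estimate $\beta\in[-1,1]$ to error $\epsilon\in(0,1)$ with probability at least $2/3$.

For unitaries, let $D_{\rm phase}(U,V)=\min_{|z|=1}\|zU-V\|_{\rm op}$. By [HKOT23], an unknown unitary on $\mathbb C^N$ can be estimated to $D_{\rm phase}$-error $\alpha$, with probability $2/3$, from $O(N^2/\alpha)$ applications.

## 3 Reducing last parameter recovery to small absolute minima

We first show that upper bounds on $\Gamma_r$ give learning algorithms.

**Theorem 3.1.** *Suppose that $P$ acts on $w$ qubits and that $M$ has a classical environment. Put $r=4^w/2$. Then last parameter recovery can be solved with $O(\Gamma_r(n,k-1)/\epsilon)$ rounds and total evolution time $O(1/\epsilon)$.*

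Theorem 1.4 follows from this and Theorem 1.2. If $w=1$, then $r=2$. If $k$ is even, then $k-1$ is odd and $r=O(1)$.

*Proof.* Write $M=\sum_QQ\otimes f_Q(Z)$, where $Q$ ranges over the Pauli matrices on the support of $P$. Exactly $r$ of them anticommute with $P$. For each of these, $f_Q$ has degree at most $k-1$ and coefficients in $[-1,1]$. Choose $x$ at which these $r$ polynomials have absolute value at most $\Gamma:=\Gamma_r(n,k-1)\geq1$.

Prepare the environment in the basis state $x$. It stays in that state, and the other $w$ qubits evolve under $M_x+\beta P$, where $M_x=\sum_Qf_Q(x)Q$. We have $\|[M_x,P]\|_{\rm op}\le2r\Gamma$.

Let $\tau=1/(4r\Gamma)$ and $U_\beta=e^{-i\tau(M_x+\beta P)}$. For $\beta,\beta'\in[-1,1]$ put $s=\tau(\beta-\beta')$, so that $|s|\le1/4$. The first-order Trotter bound gives
$$\|U_\beta-U_{\beta'}e^{-isP}\|_{\rm op}\le\tfrac12\tau|s|\cdot2r\Gamma=|s|/4.$$
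Since $e^{-isP}$ has eigenvalues $e^{\pm is}$, we have $D_{\rm phase}(e^{-isP},I)\ge\sin|s|\ge3|s|/4$. Hence
$$D_{\rm phase}(U_\beta,U_{\beta'})\ge\tau|\beta-\beta'|/2.$$

Estimate $U_\beta$ to error $\epsilon\tau/4$, and output the $\beta'\in[-1,1]$ for which $U_{\beta'}$ is closest to the estimate. Then $|\beta-\beta'|\le\epsilon$. This takes $O(1/(\epsilon\tau))$ rounds, each of length $\tau$. ∎

## 4 Systems with large absolute minima

This section proves the lower bounds.

**Theorem 4.1.** *Let $1\le r\le n$.*

1. *If $d$ is even and $r\geq 3$, then $\Gamma_r(n,d)\gtrsim n^{d/2}$.*
2. *If $d$ is odd, then*
$$\Gamma_r(n,d)\gtrsim\Big(\frac{\log 2r}{\log n}\Big)^{(d-1)/2}\min\{r^{(d+1)/4},\sqrt n\}\,n^{(d-1)/2}.$$
3. *Under the hypotheses of Theorem 1.3(2), $\Gamma_r(n,d)\gtrsim(n\log n)^{d/2}$.*

We will often multiply polynomials in disjoint sets of variables. This keeps the coefficients in $[-1,1]$.

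### 4.1 Three polynomials of even degree

*Proof of Theorem 4.1(1).* Let $N=\lfloor n/2\rfloor$, and let $e_j$ be the elementary symmetric polynomial of degree $j$ in $N$ variables. For two disjoint blocks $x,y\in\{\pm1\}^N$, take
$$e_d(x),\qquad e_d(y),\qquad e_{d-1}(x)\,e_1(y).$$
On the cube, $e_1e_j=(j+1)e_{j+1}+(N-j+1)e_{j-1}$. Therefore $j!\,e_j=N^{j/2}p_j(e_1/\sqrt N)$, where $p_0=1$, $p_1(t)=t$ and
$$p_{j+1}(t)=t\,p_j(t)-j\big(1-\tfrac{j-1}N\big)p_{j-1}(t).$$
As $N\to\infty$, the coefficients of $p_j$ converge to those of the Hermite polynomial $\mathrm{He}_j$.

The polynomial $\mathrm{He}_d$ shares no zero with $\mathrm{He}_{d-1}$. As $d$ is even, it shares none with $\mathrm{He}_1$ either. Also $|p_d|\ge1$ outside a fixed interval, because $p_d$ is monic with bounded coefficients. By compactness there is a constant $c>0$ such that, for large $N$ and all real $t$,
$$|p_d(t)|<c\quad\Longrightarrow\quad|p_{d-1}(t)|\ge c\ \text{ and }\ |p_1(t)|\ge c.$$
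So at any point where the first two polynomials are smaller than $cN^{d/2}/d!$ in absolute value, the third has absolute value $\Omega(N^{d/2})$. ∎

### 4.2 Traps

The other two parts use the following construction.

**Lemma 4.2 (Trap Lemma).** *Let $N\ge2$ and $1\le b\le N$. Let $D\ge2$ be a power of two, and put $t=2+\lceil\log N/\log D\rceil$. There are a set $\mathcal L$ of at most $64D2^b$ linear forms and a set $\mathcal Q$ of at most $b$ quadratics, all with coefficients in $[-1,1]$, such that every $x\in\{\pm1\}^N$ satisfies*
$$\max_{\lambda\in\mathcal L}|\lambda(x)|\ge\frac{\sqrt{Nb}}{16t}\qquad\text{or}\qquad\max_{q\in\mathcal Q}|q(x)|\ge\frac{N\sqrt D}{16bt}.$$

*Proof of Theorem 4.1(2) and (3) given Lemma 4.2.*

*Part (3) for even $d$.* Take $d/2$ disjoint blocks of $N=\lfloor2n/d\rfloor$ variables. On each, place a trap with $b=\lfloor\frac{\delta}{2d}\log_2n\rfloor$ and $D=2^b$. Then $t=O(1)$. Consider the family
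$$\mathcal Q'=\mathcal Q\cup\{(\lambda^2-\mathbb E\lambda^2)/2:\lambda\in\mathcal L\}.$$
It consists of $O(n^{\delta/d})$ quadratics with coefficients in $[-1,1]$. Since $\mathbb E\lambda^2\le N$, either alternative of the lemma gives a member of $\mathcal Q'$ with absolute value $\Omega(n\log n)$.

Now take all products with one factor from each block. There are $O(n^{\delta/2})\le r$ of them, and at every point one has absolute value $\Omega((n\log n)^{d/2})$.

*A construction for odd $d=2s+1\ge3$.* Take $s+2$ disjoint blocks of $N=\lfloor n/(s+2)\rfloor$ variables, and suppose $D\le N$. Use the blocks as follows.

- On each block $j\le s$, place a trap $(\mathcal L_j,\mathcal Q_j)$.
- On block $s+1$, place a family $\mathcal G$ of degree $d-1$ with coefficients in $[-1,1]$, and let $\gamma_0=\min_x\max_{g\in\mathcal G}|g(x)|$.
- On $D$ variables of the last block, place the linear forms $h_1,\dots,h_D$ given by the rows of a Hadamard matrix. Since $\sum_ah_a^2=D^2$, we always have $\max_a|h_a|\ge\sqrt D$.

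Our system consists of all products
$$\lambda g\quad\Big(\lambda\in\bigcup_j\mathcal L_j,\ g\in\mathcal G\Big),\qquad\qquad h_aq_1\cdots q_s\quad(a\le D,\ q_j\in\mathcal Q_j).$$
It has at most $64sD2^b|\mathcal G|+Db^s$ members, all of degree at most $d$. At any point, either some trap satisfies the first alternative or every trap satisfies the second. So some member has absolute value at least
$$\min\Big\{\gamma_0\frac{\sqrt{Nb}}{16t},\ \ D^{(d+1)/4}\Big(\frac N{16bt}\Big)^{s}\Big\}.\tag{2}$$

*Part (2).* For $d=1$, use the Hadamard forms alone. For $d\ge3$ and $r<2(384s+1)$, use Fact 2.3. Otherwise let $b=1$, and let $\mathcal G$ be the three polynomials of part (1) in degree $d-1$, so that $\gamma_0\gtrsim n^s$. Let $D$ be the largest power of two with $(384s+1)D\le r$. Then $t\lesssim\log n/\log2r$, and (2) gives the claim.

*Part (3) for odd $d$.* Take $\mathcal G$ from the even case, with $|\mathcal G|\le n^{\delta/4}$ and $\gamma_0\gtrsim(n\log n)^s$. Let $b=\lfloor\frac\delta4\log_2n\rfloor$, and let $D$ be a power of two within a factor $2$ of $n^{2/(d+1)+\delta/4}$. Then $D\le N$ and $t=O(1)$, and the system has $O(n^{2/(d+1)+3\delta/4})\le r$ members. The first term of (2) is $\Omega((n\log n)^{d/2})$. The second is $n^{d/2+\Omega(1)}$, which is larger. ∎

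*Proof of Lemma 4.2.* Let $\mathcal P_t$ be the $\mathbb F_D$-span of $X,X^3,\dots,X^{2t-1}$. For $\pi\in\mathcal P_t$, let
$$c_\pi=\big((-1)^{\operatorname{Tr}\pi(a)}\big)_{a\in\mathbb F_D}\in\{\pm1\}^D.$$
By Fact 2.5, $|\langle c_\pi,c_{\pi'}\rangle|\le\mu:=2t\sqrt D$ whenever $\pi\ne\pi'$.

We first find codewords $v_1,\dots,v_J$ coming from $\mathcal P_2$, with $J=64D$, such that
$$\frac1J\sum_{l=1}^J|\langle v_l,\xi\rangle|\ge\frac{|\xi|}4\qquad\text{for all }\xi\in\mathbb R^D.\tag{3}$$
For uniform $\pi\in\mathcal P_2$, the product $\prod_{a\in A}c_\pi(a)$ has mean zero unless $\sum_{a\in A}a=\sum_{a\in A}a^3=0$. This cannot happen when $|A|=2$. Nor can it happen when $|A|=4$, because four distinct elements with sum zero satisfy
$$\textstyle\sum_i a_i^3=(a_1+a_2)(a_1+a_3)(a_2+a_3)\ne0.$$
Thus $\langle c_\pi,\xi\rangle$ has second moment $|\xi|^2$ and fourth moment at most $3|\xi|^4$. By Hölder's inequality, $\mathbb E|\langle c_\pi,\xi\rangle|\ge|\xi|/\sqrt3$.

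Draw the $v_l$ independently from this distribution. Symmetrization and the contraction principle [LT91], with independent uniform signs $\zeta_l$, give
$$\mathbb E\sup_{|\xi|=1}\Big(\mathbb E|\langle c_\pi,\xi\rangle|-\frac1J\sum_l|\langle v_l,\xi\rangle|\Big)\le\frac2J\,\mathbb E\Big|\sum_l\zeta_lv_l\Big|\le2\sqrt{D/J}=\frac14.$$
Since $1/\sqrt3>1/2$, some choice satisfies (3).

Let $N'=\lfloor N/b\rfloor\ge N/(2b)$. As $D^t-D^2\ge N$, we can choose codewords $w_1,\dots,w_{N'}$ coming from distinct elements of $\mathcal P_t\setminus\mathcal P_2$. Label $bN'$ of the variables as $x_{j,i}$, with $j\le b$ and $i\le N'$, and put $\xi_j=\sum_ix_{j,i}w_i$. For $j\le b$, $l\le J$ and $\sigma\in\{\pm1\}^b$, define
$$q_j=\frac{|\xi_j|^2-N'D}{2\mu},\qquad\qquad\lambda_{l,\sigma}=\frac1\mu\sum_{j=1}^b\sigma_j\langle v_l,\xi_j\rangle.$$
Their coefficients are $\langle w_i,w_{i'}\rangle/\mu$ for $i\ne i'$, and $\pm\langle v_l,w_i\rangle/\mu$. All of these lie in $[-1,1]$.

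If $|\xi_j|^2\le N'D/2$ for some $j$, then $|q_j|\ge N'D/(4\mu)\ge N\sqrt D/(16bt)$. Otherwise, summing (3) over $j$ gives an $l$ with
$$\sum_j|\langle v_l,\xi_j\rangle|\ge\frac b4\sqrt{N'D/2}.$$
Choosing $\sigma$ to match the signs gives $\lambda_{l,\sigma}\ge\sqrt{Nb}/(16t)$. ∎

## 5 Balancing polynomials of odd degree

We now show that the exponent produced by the traps is optimal.

**Theorem 5.1.** *Let $d$ be odd and $r\le n$. If $f_1,\dots,f_r$ are $\Lambda$-regular, then some $z\in\{\pm1\}^n$ satisfies*
$$\max_j|f_j(z)|\lesssim\Lambda\,r^{(d+1)/4}(\log n)^{3d}.$$

Put $L=\lceil\log_2n\rceil$. The main step is to find a good fractional point.

**Lemma 5.2.** *Let $F:[-1,1]^n\to\mathbb R^r$ be continuous and odd. Let $\mathcal G$ be a family of at most $n^{d+2}$ multilinear polynomials of degree at most $d-1$. Then there is $y\in[-1,1]^n$, with at most $2r$ coordinates outside $\{\pm1\}$, such that $F(y)=0$ and*
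$$|g(y)|\lesssim r^{(d-1)/4}L^{2d}\,\|g\|_2\qquad\text{for all }g\in\mathcal G.$$

*Proof of Theorem 5.1 given Lemma 5.2.* Take $F=(f_1^{=d},\dots,f_r^{=d})$, which is odd. Let $\mathcal G$ consist of all $f_j^{<d}$ and all $\partial_Sf_j$ with $1\le|S|\le d$. Let $y$ be the point from the lemma and $E$ its set of fractional coordinates. Write $\rho=r^{(d-1)/4}L^{2d}$. Then
$$|f_j(y)|=|f_j^{<d}(y)|\lesssim\rho\Lambda.$$
By Parseval's identity,
$$\sum_{\emptyset\ne S\subseteq E}\|\partial_Sf_j\|_2^2=\sum_U\big(2^{|U\cap E|}-1\big)\widehat{f_j}(U)^2\le2^d\sum_{i\in E}\|\partial_if_j\|_2^2\lesssim r\Lambda^2.$$
Hence $\sum_{\emptyset\ne S\subseteq E}\partial_Sf_j(y)^2\lesssim\rho^2r\Lambda^2$.

Let $z_i\in\{\pm1\}$ be independent with means $y_i$. Then
$$f_j(z)-f_j(y)=\sum_{\emptyset\ne S\subseteq E}\partial_Sf_j(y)\prod_{i\in S}(z_i-y_i).$$
Given $z$, draw independent signs $\zeta_i$ with means $(z_i-y_i)/2$. Unconditionally, these signs are independent and uniform. By multilinearity and Jensen's inequality, replacing each $z_i-y_i$ by $2\zeta_i$ can only increase the $L^q$ norm of the sum. Fact 2.2 with $q=2L$ now gives
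$$\big(\mathbb E|f_j(z)-f_j(y)|^q\big)^{1/q}\lesssim L^{d/2}\rho\sqrt r\,\Lambda.$$
Sum the $q$th powers over $j$. Since $r^{1/q}\le2$, some $z$ satisfies $|f_j(z)-f_j(y)|\lesssim L^{d/2}\rho\sqrt r\,\Lambda$ for every $j$. ∎

### 5.1 Borsuk–Ulam with polynomial side constraints

**Lemma 5.3 (Spreading Lemma).** *Let $F:S^{2r}\to\mathbb R^r$ and $v:S^{2r}\to\mathbb R^D$ be continuous and odd, with $|v|\le1$. For every even $p\ge2$ there is a probability measure $\nu$ on $F^{-1}(0)$ with*
$$\big|\mathbb E_\nu\,v^{\otimes p}\big|\le(C^2p/r)^{p/4},$$
*where $C$ is the constant of Fact 2.4.*

*Proof.* The set $\Sigma=F^{-1}(0)$ is compact, and it is nonempty by Borsuk–Ulam. Let $B=\mathbb E_\nu v^{\otimes p}$ be the point of least norm in the convex hull of $\{v(u)^{\otimes p}:u\in\Sigma\}$. Define a seminorm on $\mathbb R^D$ by
$$\|w\|_\nu=\big(\mathbb E_\nu\langle w,v\rangle^p\big)^{1/p}.$$
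Minimality of $B$ gives
$$\|v(u)\|_\nu^p=\langle B,v(u)^{\otimes p}\rangle\ge|B|^2\qquad\text{for all }u\in\Sigma.\tag{4}$$
It therefore suffices to find one $u\in\Sigma$ with $\|v(u)\|_\nu\le C\sqrt{p/r}$.

Let $K=\{z:\langle z,w\rangle\le\|w\|_\nu\text{ for all }w\}$. This is a symmetric convex subset of the unit ball, and
$$\mathbb E\sup_{z\in K}\langle z,G\rangle\le\mathbb E\|G\|_\nu\le\big(\mathbb E_\nu\mathbb E_G\langle G,v\rangle^p\big)^{1/p}\le\sqrt p.$$
By Fact 2.4 there is a linear map $A:\mathbb R^D\to\mathbb R^r$ such that $|z|\le C\sqrt{p/r}$ on $K\cap\ker A$.

Define
$$\Psi(w)=\mathbb E_\nu\big[\langle w,v\rangle^{p-1}v\big].$$
This map is continuous and odd, and $\Psi(w)\in\|w\|_\nu^{p-1}K$ by Hölder's inequality. Apply Borsuk–Ulam to
$$u\longmapsto\big(F(u),\,A\Psi(v(u))\big)\in\mathbb R^{2r}.$$
We obtain $u\in\Sigma$ such that $w=v(u)$ has $\Psi(w)\in\ker A$. Then
$$\|w\|_\nu^p=\langle\Psi(w),w\rangle\le|\Psi(w)|\le C\sqrt{p/r}\,\|w\|_\nu^{p-1}.$$
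So $\|w\|_\nu\le C\sqrt{p/r}$, and (4) finishes the proof. ∎

**Corollary 5.4.** *Let $F$ and $v$ be as in Lemma 5.3. Let $W_1,\dots,W_N$ be tensors over $\mathbb R^D$ of orders $\ell_a\in\{1,\dots,d\}$. Then there is $u$ with $F(u)=0$ and*
$$\big|\langle W_a,v(u)^{\otimes\ell_a}\rangle\big|\lesssim\Big(\frac{\log2N}r\Big)^{\ell_a/4}|W_a|\qquad\text{for all }a.$$

*Proof.* We may assume $|W_a|=1$. Let $p$ be the least multiple of $2\cdot d!$ that is at least $\ln2N$. Each $p/\ell_a$ is even. With $\nu$ from Lemma 5.3,
$$\mathbb E_\nu\sum_a\big|\langle W_a,v^{\otimes\ell_a}\rangle\big|^{p/\ell_a}=\sum_a\big\langle W_a^{\otimes p/\ell_a},\,\mathbb E_\nu v^{\otimes p}\big\rangle\le N(C^2p/r)^{p/4}.$$
Choose $u\in F^{-1}(0)$ at which the sum is at most its mean. The claim follows because $N^{1/p}\le e$ and $p\lesssim\log2N$. ∎

### 5.2 Proof of Lemma 5.2

Split each member of $\mathcal G$ into its homogeneous parts. Constant parts need no argument. So we may assume that $\mathcal G$ consists of $n^{O(1)}$ homogeneous polynomials with degrees between $1$ and $d-1$. By adding unused variables, we may also assume $n=2^L$.

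**The necklace sphere.** Given $u\in S^{2r}$, cut $[0,1]$ into consecutive intervals of lengths $u_0^2,\dots,u_{2r}^2$. Consider the function equal to the sign of $u_j$ on the $j$th interval, and let $s(u)_i$ be its average over the cell $[\frac{i-1}n,\frac in]$. The map $s:S^{2r}\to[-1,1]^n$ is continuous and odd. There are $2r$ cut points, so $s(u)$ has at most $2r$ fractional coordinates.

**Haar coordinates.** Let $h_\emptyset$ be the all-ones vector. For each dyadic interval $I\subseteq[n]$ of length at least $2$, let $h_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. These vectors form an orthogonal basis, and each coordinate lies in the support of exactly $L+1$ of them.

Write $s(u)=\sum_Ic_I(u)h_I$. Then $|c_I(u)|\le1$. For $I\ne\emptyset$, the coefficient $c_I(u)$ vanishes unless a cut point lies in the interior of the union of the cells of $I$. Each cut point does so for at most $L$ intervals. Hence
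$$|c(u)|^2\le1+2rL\le3rL.$$

**A random change of signs.** For $g\in\mathcal G$ of degree $\ell$ and $x\in\{\pm1\}^n$, define a tensor by
$$W_{g,x}(I_1,\dots,I_\ell)=\sum_{i_1<\dots<i_\ell}\widehat g(\{i_1,\dots,i_\ell\})\prod_{j=1}^\ell x_{i_j}h_{I_j}(i_j).$$
Then $g(x\odot s(u))=\langle W_{g,x},c(u)^{\otimes\ell}\rangle$.

As a function of $x$, the quantity $|W_{g,x}|^2$ is a nonnegative polynomial of degree at most $2\ell$. By Parseval's identity its mean is $(L+1)^\ell\|g\|_2^2$. By Fact 2.2 its $L^2$ norm is at most $9^\ell$ times its mean. The union bound after Fact 2.2 therefore gives a single $x$ with
$$|W_{g,x}|\lesssim L^\ell\|g\|_2\qquad\text{for all }g\in\mathcal G.$$

**Choosing the point.** Fix this $x$. Apply Corollary 5.4 to the odd maps $u\mapsto F(x\odot s(u))$ and $v=c/\sqrt{3rL}$, with the tensors $W_{g,x}$. For the resulting $u$, put $y=x\odot s(u)$. Then $F(y)=0$, and every $g\in\mathcal G$ of degree $\ell$ satisfies
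$$|g(y)|\lesssim(rL)^{\ell/2}\Big(\frac Lr\Big)^{\ell/4}L^\ell\|g\|_2=r^{\ell/4}L^{7\ell/4}\|g\|_2.$$
Since $\ell\le d-1$, this proves the lemma. ∎

## 6 Balancing one or two polynomials

The results of this section hold in both parities.

### 6.1 One polynomial

**Theorem 6.1.** *If $f$ is $\Lambda$-regular, then $\min_x|f(x)|\le2\cdot6^d\Lambda$.*

*Proof.* Let $\gamma_0=\min_x|f(x)|$. We may assume $\gamma_0>2\Lambda$. Let $\sigma$ be the sign of $f$ on the cube. Since $\partial_if$ does not depend on $x_i$,
$$A_p:=\sum_i\mathbb E\big[\partial_i\sigma\,(\partial_if)^p\big]=\mathbb E\Big[\sigma\sum_ix_i(\partial_if)^p\Big].$$
Wherever $\partial_i\sigma\ne0$, we have $\partial_i\sigma\,\partial_if=|\partial_if|\ge\gamma_0$. Hence $A_3\ge\gamma_0^2A_1$.

The function $\sum_ix_i\partial_if$ has Fourier coefficients $|S|\widehat f(S)$, so it is within $d\Lambda$ of $d\cdot f$ in $L^2$. Using $\|f\|_1\ge2\Lambda$ and Fact 2.2,
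$$A_1\ge d(\|f\|_1-\Lambda)\ge\tfrac d2\,3^{-d}\|f\|_2.$$

Every monomial of $x_i(\partial_if)^3$ contains $x_i$ and has degree at most $3d$. So each monomial occurs for at most $3d$ values of $i$. By Cauchy–Schwarz and Fact 2.2,
$$A_3^2\le3d\sum_i\|\partial_if\|_6^6\le3d\,5^{3d}\Lambda^4\sum_i\|\partial_if\|_2^2\le3d^2\,5^{3d}\Lambda^4\|f\|_2^2.$$
Therefore $\gamma_0^2\le A_3/A_1\le2\sqrt3\,(3\cdot5^{3/2})^d\Lambda^2\le4\cdot36^d\Lambda^2$. ∎

### 6.2 Two polynomials

**Theorem 6.2.** *If $f_1$ and $f_2$ are $\Lambda$-regular, then some $x\in\{\pm1\}^n$ satisfies*
$$\max\{|f_1(x)|,|f_2(x)|\}\lesssim\Lambda(\log n)^{(d-1)/2}.$$

*Proof.* We may assume $\Lambda>0$. Let $f=f_1+if_2$, let $g=f^{=d}$, and put $\alpha=n^{-2d-6}$. Call a point $x$ *good* if $|f^{<d}(x)|\le\kappa$ and $|\partial_jg(x)|\le\kappa$ for all $j$. By Fact 2.2 we can choose $\kappa$ with $\Lambda\le\kappa\lesssim\Lambda(\log n)^{(d-1)/2}$ so that all but an $\alpha$ fraction of points are good.

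Rescale so that $\kappa=1$, and suppose for contradiction that $|f|\ge11$ everywhere. If $x$ is good and $y$ is adjacent to $x$, then
$$|g(x)|\ge10,\qquad|g(y)-g(x)|\le2.\tag{5}$$
At every point we also have the crude bound $|g|^2\le n^d\|g\|_2^2\le B:=2n^{d+1}$.

Let $h=g/|g|$, with $h=1$ where $g=0$. On oriented edges, choose $\omega(x,y)=-\omega(y,x)\in[-\pi,\pi]$ so that $h(y)=e^{i\omega(x,y)}h(x)$. Set $\omega(x,x)=0$. The sum of $\omega$ around any square of the cube is a multiple of $2\pi$. By (5), $|\omega(x,y)|<\pi/2$ when $x$ is good. So the sum is zero around every square with four good vertices.

Below, $(x,y)$ denotes a uniformly random oriented edge.

**Lifting the argument.** For a base point $b$, let $p_t(x)=(x_1,\dots,x_t,b_{t+1},\dots,b_n)$ and
$$\theta(x)=\sum_{t=1}^n\omega\big(p_{t-1}(x),p_t(x)\big).$$
Suppose that $x$ and $y$ differ in coordinate $j$. Their paths agree before step $j$. At step $j$, one path stays in place and the other crosses an edge. At each later step, the two paths both stay in place or cross opposite sides of a square. So if all $2n+2$ points on the two paths are good, then
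$$\theta(y)-\theta(x)=\omega(x,y).\tag{6}$$
For uniform $b$, each of these points is uniformly distributed. We can therefore fix $b$ so that (6) fails on at most a $(2n+2)\alpha$ fraction of edges. Its two sides never differ by more than $(2n+1)\pi$.

**The argument is nearly constant.** Define
$$J(x,y)=\operatorname{Im}\big(\overline{g(x)}\,g(y)\big)=|g(x)||g(y)|\sin\omega(x,y).$$
Since $g$ is homogeneous, $\sum_{y\sim x}g(y)=(n-2d)g(x)$. Hence $\sum_{y\sim x}J(x,y)=0$ for every $x$. As $J$ is antisymmetric, it follows that
$$\mathbb E\big[J(x,y)(\theta(y)-\theta(x))\big]=0.$$
Comparing with (6) and using $|J|\le B$, we get $\mathbb E[J\omega]\lesssim Bn^2\alpha$.

Now $J\omega\ge0$ on every edge, and (5) gives $J\omega\ge\omega^2$ when $x$ is good. Thus $\mathbb E\,\omega^2\lesssim Bn^2\alpha$. By the Poincaré inequality on the cube,
$$\|h-\mathbb Eh\|_2^2\le\tfrac n4\,\mathbb E|h(x)-h(y)|^2\le\tfrac n4\,\mathbb E\,\omega^2\lesssim Bn^3\alpha.$$

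**The contradiction.** Because $\mathbb Eg=0$,
$$\mathbb E|g|=\mathbb E\big[g\,\overline{(h-\mathbb Eh)}\big]\lesssim Bn^{3/2}\sqrt\alpha=2n^{-1/2}.$$
But (5) gives $\mathbb E|g|\ge10(1-\alpha)$. For large $n$ these bounds are incompatible. ∎

### 6.3 Proofs of Theorems 1.2 and 1.3

Polynomials with coefficients in $[-1,1]$ are $O(n^{(d-1)/2})$-regular, so the upper bounds above apply to $\Gamma_r(n,d)$.

In Theorem 1.2, the odd case follows from Theorem 4.1(2), Theorem 5.1 and (1). The even case with $r\le2$ follows from Fact 2.3 and Theorem 6.2. The even case with $r\ge3$ follows from Theorem 4.1(1) and (1).

In Theorem 1.3, the first part follows from Fact 2.3 and Theorem 6.1. The second follows from Theorem 4.1(3) and (1). ∎
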